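# The Number of Clusters Needed to Adjust for Exchangeable Neighbors in Observational Studies with Partial Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In observational studies with partial interference, the covariates of every unit in a cluster are potential confounders. Qu, Xiong, Liu and Imbens (2021) treat neighbors of the same type as exchangeable and study augmented inverse propensity weighted (AIPW) estimators at a fixed cluster size. We determine, on the logarithmic scale, how many clusters any estimator needs in their framework. Each unit has $d$ covariates, outcomes are bounded, and the outcome and normalized propensity models have $s$ bounded derivatives. Propensities lie within a constant factor of a level that is at least inverse polynomial in the type sizes $n_1,\dots,n_m$. If covariates are independent, and identically distributed within types, the logarithm of the number of clusters needed to estimate a direct or spillover effect to a small accuracy $\delta$ is of order
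$$\sum_{j=1}^m n_j\log\Big(1+\frac{(n_j/\delta)^{d/(2s+d)}}{n_j}\Big),$$
uniformly in the partition and in $\delta$. An AIPW estimator attains this order. At fixed accuracy and with a bounded number of types, exchangeability thus lowers the requirement for clusters of size $n$ from $\exp(\Theta(n))$ to $\exp(\Theta(n^{d/(2s+d)}))$, and no further. If covariates may be arbitrarily dependent within clusters, the exponent of $n$ rises to $\min(1,d/s)$, up to logarithmic factors.

*Keywords:* Exchangeability, Spillover Effects, Homophily, Minimax Lower Bounds, Permutation Invariance

## 1 Introduction

When units interact, the treatment of one can change the outcome of another. A common way to keep such problems tractable is partial interference, which confines these effects to disjoint clusters such as households, classrooms or villages (Hudgens and Halloran, 2008). With observational data, two difficulties remain in a cluster of $n$ units. There are $2^n$ treatment vectors, and with $d$ covariates per unit there are $nd$ potential confounders.

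Qu, Xiong, Liu and Imbens (2021) respond with *conditional exchangeability*. Units are divided into types, and neighbors of the same type are interchangeable. The treatment vector then collapses to a vector of counts, and the outcome and propensity models become invariant under permutations of covariates within types. The first reduction is easy to measure, since a bounded number of types leaves polynomially many exposures. The value of the second is less clear. Qu et al. keep the cluster size bounded, and suggest using summaries of the neighbors' covariates in practice.

In this paper, we measure the second reduction. We ask how many clusters are needed to estimate a direct or spillover effect to accuracy $\delta$ when the models have $s$ bounded derivatives and satisfy the overlap condition in Assumption 2 below. For a fixed small $\delta$, the answers are as follows.

| Types | Covariates within a cluster | Logarithm of the number of clusters |
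|---|---|---|
| Each unit is its own type | Independent | $\Theta(n)$ |
| Bounded number | Arbitrarily dependent | $n^{\min(1,d/s)+o(1)}$ |
| Bounded number | Independent, one law per type | $\Theta(n^{d/(2s+d)})$ |

The first and third rows are special cases of one formula, which holds for every partition and every small $\delta$.

These results limit what any improvement of the estimators of Qu et al. can achieve. With a bounded number of types, their efficiency bound is polynomial in $n$ under our assumptions, yet no polynomial number of clusters delivers even a fixed small accuracy. The results also show that homophily, which their framework permits, is costly. If $s\le d$, it brings the exponent back to its value without exchangeability. Finally, we allow the influence of each neighbor to shrink as $n^{-b}$. With independent covariates, a bounded number of types and fixed small $\delta$, polynomially many clusters then suffice exactly when $b\ge1/2$.

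**Related Works.** Park and Kang (2022) and Qu et al. (2021) develop efficiency theory under partial interference with bounded cluster sizes. Vazquez-Bare (2023) lets groups grow, and Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) give minimax results for networks. These three papers study experiments, where the assignment law is known.

Robins and Ritov (1997) showed that efficiency bounds can be unattainable uniformly when the propensity is unknown. The closest lower bound is that of Robins, Tchetgen Tchetgen, Li and van der Vaart (2009), for smooth models in a fixed dimension. We use their idea of perturbing the propensity and outcome models jointly on many cells. Their grid of bumps does not give bounds that are uniform in the dimension. We instead build cells from exponential clocks, a device from randomized rounding and graph partitioning (Buchbinder, Naor and Schwartz, 2013; Miller, Peng and Xu, 2013; see also Kindler et al., 2008). Hinrichs et al. (2014) obtain dimension-explicit lower bounds for deterministic integration of smooth functions without symmetry.

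For invariant regression, Bietti, Venturi and Bruna (2021) and Tahmasebi and Jegelka (2023) show that a finite group asymptotically multiplies the sample size by its order. Dai et al. (2024) give a fixed-dimension minimax bound for permutation-invariant regression under interference. Our formula reflects this factorial gain at very small $\delta$, where exponentially many clusters are needed. It also describes the subexponential range, which those bounds do not determine. Weimar (2012) and Bachmayr et al. (2021) count symmetric tensor bases, and our upper bound adapts the generating-function count that the latter use for analytic functions. To our knowledge, the exponent $d/(2s+d)$ for the cluster size, the matching bounds over all partitions, and the statistical cost of homophily are new.

Section 2 gives the model and Section 3 the estimands and estimators. Section 4 states the results and Section 5 concludes. The proofs are in the Appendix.

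## 2 Model Setup

### 2.1 General Assumptions

We observe $M$ clusters of $n$ units. The units are partitioned into known nonempty types $\mathcal I_1,\dots,\mathcal I_m$ of sizes $n_1,\dots,n_m$. Unit $i$ has covariates $X_i\in[0,1]^d$, treatment $Z_i\in\{0,1\}$ and outcome $Y_i$. Bold letters collect these over a cluster.

Let $\mathbf G_i$ count the treated units in each of $\mathcal I_1\setminus\{i\},\dots,\mathcal I_m\setminus\{i\}$, and call $A_i=(Z_i,\mathbf G_i)$ the exposure of unit $i$. For potential outcomes $Y_i(a)$, the outcome and propensity models are
$$\mu_{i,a}(\mathbf x)=\mathbb E[Y_i(a)\mid \mathbf X=\mathbf x],\qquad p_{i,a}(\mathbf x)=P(A_i=a\mid \mathbf X=\mathbf x).$$

**Assumption 1 (Conditional Exchangeability).**

1. Clusters are i.i.d., $Y_i=Y_i(A_i)$, and $|Y_i(a)|\le1$.
2. Each $Y_i(a)$ is independent of $\mathbf Z$ given $\mathbf X$, and $P(\mathbf Z=\mathbf z\mid\mathbf X)$ is bounded away from zero.
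3. The functions $\mu_{i,a}$ and $p_{i,a}$ are invariant under permutations of the units within each $\mathcal I_j\setminus\{i\}$.

This is the framework of Qu et al. (their Assumptions 1–6 and the conclusion of their Lemma 1), with outcomes scaled to $[-1,1]$.

### 2.2 Smoothness, Overlap and Dependence

To compare cluster sizes, we need regularity conditions whose constants do not depend on $n$. Fix an integer $s\ge1$ and a number $L\ge2$. Write $\|F\|_{C^s}=\max_{|\alpha|\le s}\|\partial^\alpha F\|_\infty$.

Fix also a positive reference law $q$ on $\{0,1\}^n$ that is invariant under permutations within types. For $i\in\mathcal I_1$, put $\bar p_a=q(A_i=a)$ and $\rho_{i,a}=p_{i,a}/\bar p_a$. Let $a_0$ and $a_1$ be the two exposures being compared.

**Assumption 2 (Smoothness and Overlap).** For $i\in\mathcal I_1$ and $a\in\{a_0,a_1\}$,
$$\|\mu_{i,a}\|_{C^s}\le L,\qquad \|\rho_{i,a}\|_{C^s}\le L,\qquad \rho_{i,a}\ge 1/L .$$
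Moreover, $\underline p:=\min(\bar p_{a_0},\bar p_{a_1})\ge\prod_j(n_j+1)^{-L}$.

The last condition keeps rare exposures from driving the results. It holds, for example, for the direct effect at the most likely neighbor counts when $q$ consists of fair coin flips.

We consider two classes for the law $Q$ of $\mathbf X$. The class $\mathcal Q_{\rm ind}$ contains the laws with
$$Q\le L\,\nu_1^{\otimes n_1}\otimes\cdots\otimes\nu_m^{\otimes n_m}$$
for some unknown probability laws $\nu_j$ on $[0,1]^d$. It covers independent covariates and bounded departures from independence. The class $\mathcal Q_{\rm all}$ contains all laws.

## 3 Treatment Effect Estimation with Many Neighbors

### 3.1 Estimands

We study
$$\theta=\frac1{n_1}\sum_{i\in\mathcal I_1}\mathbb E[Y_i(a_1)-Y_i(a_0)]$$
for feasible exposures of either of the two kinds considered by Qu et al. The **average direct effect** has $a_1=(1,\mathbf g)$ and $a_0=(0,\mathbf g)$. The **average spillover effect** has $a_1=(z,\mathbf g)$ and $a_0=(z,\mathbf g')$ with $\mathbf g\ne\mathbf g'$.

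An estimator is *$\delta$-accurate* on a set of models if $P(|\hat\theta-\theta|>\delta)\le1/3$ under each of them. Let $M_{\rm ind}(\delta)$ be the least $M$ for which some estimator is $\delta$-accurate on all models that satisfy Assumptions 1–2 with $Q\in\mathcal Q_{\rm ind}$. Define $M_{\rm all}(\delta)$ in the same way with $\mathcal Q_{\rm all}$.

### 3.2 Estimators

Our upper bounds use the AIPW estimator of Qu et al., with sample splitting as in Chernozhukov et al. (2018). Let $\mathcal N_i$ be a finite dictionary of functions of $\mathbf x$.

On the first half of the clusters, obtain $\hat\rho_{i,a}$ by least squares of $\mathbf 1\{A_i=a\}/\bar p_a$ over the elements of $\mathcal N_i$ clipped to $[1/L,L]$. Obtain $\hat\mu_{i,a}$ by least squares of $Y_i$ over the elements clipped to $[-1,1]$, using the clusters with $A_i=a$. Let $\hat\psi(a)$ be the average over the second half of
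$$\frac1{n_1}\sum_{i\in\mathcal I_1}\Big[\hat\mu_{i,a}(\mathbf X)+\frac{\mathbf 1\{A_i=a\}}{\bar p_a\,\hat\rho_{i,a}(\mathbf X)}\big(Y_i-\hat\mu_{i,a}(\mathbf X)\big)\Big],$$
and set $\hat\theta^{\rm aipw}=\hat\psi(a_1)-\hat\psi(a_0)$. The dictionaries are constructed in the Appendix and do not depend on $Q$.

## 4 Main Results

Put
$$\gamma=\frac d{2s+d},\qquad h(N,\delta)=N\log\Big(1+\frac{(N/\delta)^\gamma}{N}\Big),\qquad H(\delta)=\sum_{j=1}^m h(n_j,\delta).$$
Unless stated otherwise, $c$, $C$ and $\delta_0\le 1/2$ denote positive constants that depend only on $(s,d,L)$, and $\asymp$ means equality up to such constants.

**Theorem 1 (Lower Bound).** *Under Assumptions 1–2, for every partition and every $\delta\le\delta_0$,*
$$\log M_{\rm ind}(\delta)\ge cH(\delta).$$
*This remains true if the covariates are known to be i.i.d. uniform and the outcomes are known to be independent given $(\mathbf X,\mathbf Z)$.*

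To see where $\gamma$ comes from, take a type with $N$ units and divide $[0,1]^d$ into $J\le N$ cubes. Each cube gives a standardized smooth count that varies by order one between clusters. Its derivatives of order $s$ are of size $\sqrt{J/N}\,J^{s/d}$. A model of amplitude $\sqrt\delta$ can therefore respond to all $J$ counts when $J\le(N/\delta)^\gamma$. Two such models produce confounding of order $\delta$, and it takes $e^{cJ}$ clusters to find two with similar counts.

The difficulty is to build such models, because a product of one-dimensional bumps in $J$ directions has exponentially small mean. Lemma 2 constructs exponentially many disjoint smooth bumps whose plateaus together have probability bounded away from zero.

**Theorem 2 (Upper Bound).** *Suppose Assumptions 1–2 hold and $\delta\le1/2$. There are dictionaries for which $\hat\theta^{\rm aipw}$ is $\delta$-accurate over $\mathcal Q_{\rm ind}$ whenever $M\ge e^{CH(\delta)}$. Hence $\log M_{\rm ind}(\delta)\asymp H(\delta)$ for $\delta\le\delta_0$.*

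**Corollary 1 (Large Clusters).** *Suppose Assumptions 1–2 hold.*

1. *For fixed $\delta\le\delta_0$, $\log M_{\rm ind}(\delta)$ is of order $\sum_j n_j^{d/(2s+d)}$, with constants that also depend on $\delta$.*
2. *If all types have size $n/m$ and $Cm(n/m)^\gamma\le\log M\le cn$, the best accuracy attainable with $M$ clusters is*
$$\inf\{\delta:M_{\rm ind}(\delta)\le M\}\asymp\frac nm\Big(\frac m{\log M}\Big)^{1+2s/d}.$$

Thus a type with $N$ units costs as much as about $N^\gamma$ non-exchangeable units. This attaches a sample size to each partition between full exchangeability and none.

At the other extreme, when $\delta^{-d/(2s)}\ge2\max_j n_j$, we have $H(\delta)\asymp\log\big(\delta^{-nd/(2s)}/\prod_j n_j!\big)$. This is the factorial gain known from invariant regression. By Theorem 1, reaching this range takes at least $e^{cn}$ clusters.

**Remark 1 (The Efficiency Bound).** Under Assumption 2, the variance $V$ in Theorem 2 of Qu et al. is at most $C/\underline p$, which is polynomial in $n$ for fixed $m$. So $V/M$ can be smaller than every power of $1/n$ while no estimator is $\delta_0$-accurate. The gap is due to the unknown propensity. If the propensity were known, inverse weighting would be $\delta$-accurate with $C(\underline p\delta)^{-2}$ clusters.

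**Remark 2 (The Smoothness Condition).** Assumption 7 of Qu et al. compares $s$ with the number of covariates of a single unit. As $\delta\to0$ we have $H(\delta)\sim\gamma n\log(1/\delta)$. By Theorem 1, no finite $s$ therefore gives a uniform root-$M$ rate at all cluster sizes. For uniform conclusions, their condition must involve the cluster size, as the results of Robins et al. (2009) also suggest.

We next drop independence of the covariates.

**Theorem 3 (Homophily).** *Suppose Assumptions 1–2 hold and $m$ is fixed. Put $\Lambda=\min\{n,(n/\sqrt\delta)^{d/s}\}$. For $\delta\le\delta_0$ and $n\ge n_0$,*
$$c\Lambda\le\log M_{\rm all}(\delta)\le C\Lambda\log^C(n/\delta),$$
*where $c$, $C$ and $n_0$ depend on $(s,d,L,m)$. The upper bound is attained by $\hat\theta^{\rm aipw}$. The lower bound holds for a known covariate law under which, given a latent cluster profile, the units are independent with densities between $1/2$ and $3/2$.*

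The latent profile in this construction affects treatments and outcomes only through $\mathbf X$, so there is no hidden confounding. It is harmful because it divides the population into many well-separated kinds of clusters.

So far, each neighbor could have influence of order one. Our last result lets this influence vanish.

**Theorem 4 (Weak Influence).** *Fix $m$, $\delta\le\delta_0$ and $b\ge0$. Add to Assumptions 1–2 that every derivative of $\mu_{i,a}$ and $\rho_{i,a}$ of order at most $s$ that involves a neighbor's covariate is bounded by $Ln^{-b}$. As $n\to\infty$, with constants depending on $(s,d,L,m,\delta,b)$:*

1. *$\log M_{\rm ind}(\delta)$ is of order $n^{(1-2b)\gamma}$ if $b<1/2$, and $M_{\rm ind}(\delta)\le n^C$ if $b\ge1/2$.*
2. *$\log M_{\rm all}(\delta)=n^{\min\{1,(1-b)d/s\}+o(1)}$ if $b<1$.*

## 5 Concluding Remarks

With a bounded number of types, conditional exchangeability makes the number of exposures polynomial in the cluster size. Under our smoothness and overlap conditions, it leaves the cost of covariate adjustment at least stretched exponential. A better estimator cannot remove this cost. Doing so takes further assumptions, such as a known assignment mechanism, sufficiently weak influence, or models that depend on a few specified summaries.

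Our bounds match on the logarithmic scale, with an additional polylogarithmic gap in Theorem 3. They do not give numerical sample sizes, and the dictionaries are not designed for computation. The sharp behavior between bounded and arbitrary dependence remains open.

## Appendix A Proofs

**Notations and elementary bounds.** The function $h$ increases in $N$. Concavity of $\log(1+y)$ gives $h(N,t\delta)\le t^{-\gamma}h(N,\delta)$ for $t\le1$, so a constant factor in $\delta$ changes $H$ by at most a constant factor. It also gives
$$N^\gamma\log(1+\delta^{-\gamma})\le h(N,\delta)\le(N/\delta)^\gamma,\qquad h(N,\delta)\ge(\log 2)\min\{N,(N/\delta)^\gamma\}.\tag{1}$$
By the first inequality and Assumption 2, for $\delta\le1/2$,
$$1+\log(1/\delta)+\log n+\log(1/\underline p)\le CH(\delta).\tag{2}$$

A function is *invariant* if it is unchanged by permutations within types. It is *$R$-regular* if it is smooth and $|\partial^\alpha F|\le R^{|\alpha|}$ for $1\le|\alpha|\le s$. We use two facts.

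- **(R1)** A sum of $R$-regular functions of disjoint sets of variables is $R$-regular.
- **(R2)** If finitely many $S_\omega$ are $R$-regular and $W=\sum_\omega e^{S_\omega}$, then $\log W$ and $e^{S_\omega}/W$ are $CR$-regular, where $C$ depends only on $s$.

For (R1), at most one summand has a nonzero derivative $\partial^\alpha$. For (R2), the chain rule gives $|\partial^\alpha e^{S_\omega}|\le(CR)^{|\alpha|}e^{S_\omega}$, and hence $|\partial^\alpha W|\le(CR)^{|\alpha|}W$. The chain and product rules then give the claim.

### A.1 Proof of Theorem 1

**Lemma 1 (Confounding on Smooth Cells).** *Let $R\ge1$ and let $Q$ be a covariate law. Let $(B_\omega)_{\omega\in\Omega}$ be a finite family of invariant $R$-regular functions such that the sets $U_\omega=\{B_\omega>1/2\}$ are disjoint and*
$$Q\big(\max_\omega B_\omega\ge0.8\big)\ge0.03,\qquad\sum_\omega Q(U_\omega)^2\le\kappa .$$
*There is $c_1=c_1(s)>0$ with the following property. Any estimator that is $c_1R^{-2s}$-accurate on the models with covariate law $Q$, conditionally independent outcomes and Assumptions 1–2 requires $M\ge c/(n_1\sqrt\kappa)$.*

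*Proof.* We may assume $\kappa\le1$.

**Step 1: The models.** Take smooth $\chi_1,\chi_2:\mathbb R\to[0,1]$, where $\chi_1$ is 0 below 0.6 and 1 above 0.7, and $\chi_2$ is 0 below 0.7 and 1 above 0.8. For $u,v\in\{\pm1\}^\Omega$, put
$$F_u=\epsilon\sum_\omega u_\omega\chi_1(B_\omega),\qquad \tilde F_v=\epsilon\sum_\omega v_\omega\chi_2(B_\omega).$$
In each sum the terms have disjoint closed supports. With $\epsilon=1/(CR^s)\le1/2$ for a suitable $C=C(s)$, both functions have $C^s$ norm at most 1 and are bounded by $\epsilon$.

The exposure of a unit determines the cluster's vector of treated counts by type. Let $\mathcal E$ be the set of assignments whose count vector is the one implied by $a_1$ for a unit of $\mathcal I_1$. The corresponding set for $a_0$ is disjoint from $\mathcal E$. Exchanging $a_0$ and $a_1$ if necessary, we may assume $q(\mathcal E)\le1/2$. Let $\zeta=1$ on $\mathcal E$ and $\zeta=-q(\mathcal E)/(1-q(\mathcal E))$ elsewhere, and set
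$$P(\mathbf Z=\mathbf z\mid\mathbf X)=q(\mathbf z)\big(1+\zeta(\mathbf z)F_u(\mathbf X)\big).$$

Given $\mathbf X$, let all potential outcomes be independent signs, independent of $\mathbf Z$. Give $Y_i(a_1)$ mean $\tilde F_v(\mathbf X)$ for $i\in\mathcal I_1$, and give all others mean zero. Every normalized propensity has the form $1+tF_u$ with $|t|\le1$, so Assumptions 1–2 hold. The effect is $\theta=\mathbb E_Q\tilde F_v$.

**Step 2: The priors.** Under the prior $\Pi_\pm$, draw the pairs $(u_\omega,v_\omega)$ independently with probabilities
$$\pi_\pm(u,v)=\frac14\Big(1\mp\frac{uv}{2(1+\epsilon u)}\Big),\qquad u,v\in\{\pm1\}.$$
Direct calculation gives
$$\sum_v\pi_\pm(u,v)=\frac12,\qquad\sum_u(1+\epsilon u)\pi_\pm(u,v)=\frac12,\qquad\mathbb E_\pm v=\pm\frac{\epsilon}{2(1-\epsilon^2)}.\tag{3}$$

Consider one cluster with $\mathbf x\in U_\omega$, and the conditional probability of observing $(\mathbf z,\mathbf y)$.

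- If $\chi_2(B_\omega(\mathbf x))=0$ or $\mathbf z\notin\mathcal E$, this probability depends only on $u_\omega$. By the first identity in (3), its average is the same under both priors.
- Otherwise $\chi_1(B_\omega(\mathbf x))=1$ and $\zeta(\mathbf z)=1$. The probability is then $q(\mathbf z)(1+\epsilon u_\omega)$ times a function of $v_\omega$. By the second identity, its average is again the same.

Clusters outside all cells have a conditional law free of $(u,v)$. So if no two clusters fall in the same cell, the two mixtures give the same conditional law to the whole sample. Their total variation distance is therefore at most $M^2\kappa/2$.

**Step 3: Testing.** Put $\delta_1=\epsilon^2/200=:c_1R^{-2s}$. By (3), $\pm\mathbb E_\pm\theta\ge0.015\epsilon^2=3\delta_1$. Also $\mathrm{Var}_\pm\theta\le\epsilon^2\kappa$.

Suppose $\kappa\le\delta_1/2400$. Chebyshev's inequality gives $\Pi_\pm(\pm\theta\le2\delta_1)\le1/12$. The sign of a $\delta_1$-accurate estimator then identifies the prior with each error probability at most $5/12$. Hence $M^2\kappa/2\ge1/6$.

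Suppose instead $\kappa>\delta_1/2400$. Compare the two models in which $F_u$ is replaced by 0 and $\tilde F_v$ by the constants $\pm2\delta_1$. Their Kullback–Leibler divergence is at most $CMn_1\delta_1^2$. Pinsker's inequality gives $M\ge c/(n_1\delta_1^2)\ge c'/(n_1\kappa^2)\ge c'/(n_1\sqrt\kappa)$. ∎

**Lemma 2 (Cells from Exponential Clocks).** *Let $(S_\omega)_{\omega\in\Omega}$ be a finite family of invariant $R$-regular functions, called scores. Put*
$$K(\omega\mid\mathbf x)=\frac{e^{S_\omega(\mathbf x)}}{\sum_{\omega'}e^{S_{\omega'}(\mathbf x)}},\qquad\Delta=\sum_\omega\Big(\mathbb E_Q\sqrt{K(\omega\mid\mathbf X)}\Big)^2 .$$
*Then some $CR$-regular family satisfies the hypotheses of Lemma 1 with $\kappa=50\Delta$.*

*Proof.* Draw independent standard exponential variables $\xi_\omega$, and put
$$T_\omega(\mathbf x)=\frac{\xi_\omega}{K(\omega\mid\mathbf x)},\qquad B_\omega=\frac{T_\omega^{-2}}{\sum_{\omega'}T_{\omega'}^{-2}} .$$
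By (R2) applied to $2S_\omega-2\log\xi_\omega$, every realization is $CR$-regular. The $B_\omega$ are invariant and sum to one, so the $U_\omega$ are disjoint.

Fix $\mathbf x$. The $T_\omega(\mathbf x)$ are distributed as the first points of independent Poisson processes with rates $K(\omega\mid\mathbf x)$, whose union has rate one. With probability $1/(3e)$, the union has exactly one point in $[0,1/3]$ and none in $(1/3,1]$. Independently, the sum of $t^{-2}$ over its points $t>1$ has mean one, so it is at most 2 with probability at least $1/2$. When both events occur, $\max_\omega B_\omega(\mathbf x)\ge9/11>0.8$.

Hence $Q(\max_\omega B_\omega\ge0.8)$ has mean at least $1/(6e)>0.06$. Since it lies in $[0,1]$, it is at least 0.03 with probability greater than 0.03.

If $\mathbf x\in U_\omega$, then $T_\omega(\mathbf x)$ is the smallest clock, an event of probability $K(\omega\mid\mathbf x)$. Therefore
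$$P(\mathbf x\in U_\omega,\ \mathbf x'\in U_\omega)\le\sqrt{K(\omega\mid\mathbf x)K(\omega\mid\mathbf x')}.$$
Integrating gives $\mathbb E\sum_\omega Q(U_\omega)^2\le\Delta$, so this sum exceeds $50\Delta$ with probability at most 0.02. Some realization thus has both required properties. ∎

We fix notation for the next construction. Let $\phi\not\equiv0$ be smooth, compactly supported in $(0,1)^d$, and odd under reflection through the center, with $\|\phi\|_{C^s}\le1$. Put $\sigma^2=\int\phi^2$. Given an integer $k\ge1$, divide $[0,1]^d$ into $J=k^d$ equal cubes, and let $\phi_l$ be the copy of $\phi$ on cube $l$, with the same height.

**Lemma 3 (Scores for One Type).** *Consider one type with $N$ i.i.d. uniform units. For $R\ge R_0(s,d)$, there are invariant $CR$-regular scores with $\log(1/\Delta)\ge c\,h(N,R^{-2s})$.*

*Proof.* Note that $h(N,R^{-2s})=N\log(1+(R^d/N)^{1-\gamma})$. Let $C_1$ be a large constant.

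**Case 1: $R^d\ge C_1N$.** Put $k=\lceil R\rceil$. For $x\in[0,1]^d$, define a law on $y\in\{1,\dots,k\}^d$ by
$$K_1(y\mid x)\propto\exp\big(-\sqrt{1+|kx-y|^2}\big).$$
The normalizing sum is at least $e^{-\sqrt{1+d}}$, so $\mathbb E\sqrt{K_1(y\mid X_1)}\le Ck^{-d}$. Thus $\sum_y(\mathbb E\sqrt{K_1(y\mid X_1)})^2\le C_2k^{-d}$.

For $\omega=(y_1,\dots,y_N)$, put
$$K(\omega\mid\mathbf x)=\frac1{N!}\sum_{\pi}\prod_{i=1}^N K_1(y_{\pi(i)}\mid x_i),\qquad S_\omega=\log K(\omega\mid\cdot),$$
where $\pi$ ranges over permutations. These scores are invariant, and $CR$-regular by (R1) and (R2). Subadditivity of the square root gives
$$\mathbb E\sqrt{K(\omega\mid\mathbf X)}\le\sqrt{N!}\,\prod_i\mathbb E\sqrt{K_1(y_i\mid X_1)}.$$
Hence $\Delta\le N!(C_2k^{-d})^N\le(C_2N/R^d)^N$. Taking $C_1=\max(C_2,2)^2$ yields $\log(1/\Delta)\ge\frac N4\log(1+R^d/N)$, which suffices.

**Case 2: $R^d<C_1N$.** Now $J_*=(NR^{2s})^\gamma\le C_1N$. Take $k=\lfloor\min(J_*,N)^{1/d}\rfloor$, so that $cJ_*\le J\le\min(J_*,N)$. Put
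$$\lambda=\sqrt{J/N},\qquad W_l=\lambda\sum_i\phi_l(x_i),\qquad S_\omega=\sum_{l=1}^J\omega_lW_l\quad(\omega\in\{\pm1\}^J).$$
The $\phi_l$ have disjoint supports, $\lambda\le1$, and $\lambda k^s=J^{1/(2\gamma)}N^{-1/2}\le R^s$. Hence
$$|\partial^\alpha S_\omega|\le\lambda k^{|\alpha|}\le(\lambda k^s)^{|\alpha|/s}\le R^{|\alpha|}.$$

Under $K$, the signs $\omega_l$ are independent with means $\tanh W_l$. With primes denoting an independent cluster,
$$\Delta=\mathbb E\prod_l\beta(W_l,W_l'),\qquad\beta(t,t')=\frac{\cosh((t+t')/2)}{\sqrt{\cosh t\cosh t'}}\le1 .$$

Replace both clusters by independent Poisson processes of intensity $N$. Each has exactly $N$ points with probability at least $1/(e\sqrt N)$, so $\Delta$ is at most $e^2N$ times the resulting expectation. Under the Poisson law, the $W_l$ are i.i.d. and symmetric, with variance $\sigma^2$ and fourth moment $3\sigma^4+\lambda^2\int\phi^4\le4\sigma^2$. The Paley–Zygmund inequality gives $P(W_l\ge\sigma/2,\ W_l'\le-\sigma/2)\ge c$.

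On this event, the two laws of $\omega_l$ have total variation distance at least $\tanh(\sigma/2)$. Their affinity $\beta(W_l,W_l')$ is then at most $(1-\tanh^2(\sigma/2))^{1/2}<1$. We conclude that
$$\Delta\le e^2N e^{-cJ},\tag{4}$$
and this bound used only $J\le N$.

Here $J\ge cN^\gamma$ and $N>R_0^d/C_1$. For large $R_0$, (4) gives $\log(1/\Delta)\ge cJ_*\ge c\,h(N,R^{-2s})$. ∎

*Proof of Theorem 1.* Let $Q$ be uniform. Apply Lemma 3 to each type. Let $\Omega$ be the product of the label sets, and add the scores. By (R1) the sums are $CR$-regular. The kernel $K$ is a product over types, so by independence $\Delta$ is too.

Choose $R=(c_2/\delta)^{1/(2s)}$, with $c_2$ so small that the family from Lemma 2 satisfies Lemma 1 at an accuracy of at least $\delta$. For small $\delta_0$ we have $R\ge R_0$. The two lemmas give
$$\log M_{\rm ind}(\delta)\ge cH(\delta)-\log n_1-C.$$
By (1), $H(\delta)\ge n_1^\gamma\log(1+\delta^{-\gamma})$. After decreasing $\delta_0$, the subtracted terms are at most half of the first. ∎

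### A.2 Proof of Theorem 2

Let $\mathcal F$ be the set of invariant $F$ with $\|F\|_{C^s}\le1$.

**Lemma 4 (Invariant Sieve).** *Let $Q_0=\bigotimes_j\nu_j^{\otimes n_j}$ and $\delta\le1/2$. There is a linear space $\mathcal V$ of dimension at most $e^{CH(\delta)}$ such that every $F\in\mathcal F$ is within $\sqrt\delta$ of $\mathcal V$ in $L^2(Q_0)$.*

*Proof.* **Step 1: A basis.** Let $\mathcal W_0$ be the constants on $[0,1]^d$. For $l\ge1$, let $\mathcal W_l$ be the piecewise polynomials of degree less than $s$ on the dyadic cubes of side $2^{-l}$. These spaces are nested, $\dim\mathcal W_l\le C2^{ld}$, and their union is dense in each $L^2(\nu_j)$.

For each type, choose an orthonormal basis of $L^2(\nu_j)$ whose elements of *level* $l\ge1$ span $\mathcal W_l\ominus\mathcal W_{l-1}$. The constant has level 0. Let $\hat F(\mathbf k)$ be the coefficients of $F\in\mathcal F$ in the tensor basis. They are constant on orbits of permutations within types.

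With the other units held fixed, Taylor's theorem puts $x_i\mapsto F(\mathbf x)$ within $C2^{-ls}$ of $\mathcal W_{l-1}$ in the uniform norm. So for every $i$ and $l\ge1$,
$$\sum_{\mathbf k:\ k_i\text{ has level }l}\hat F(\mathbf k)^2\le C2^{-2ls}.\tag{5}$$

**Step 2: Costs.** For a type of size $N$, we assign a cost $t_l\ge0$ to each index of level $l$, with $t_0=0$. Let $\Xi$ be the sum of $e^{-\text{total cost}}$ over all multisets of $N$ indices. We claim that the costs can be chosen so that
$$N\sum_l t_l2^{-2ls}\le C\delta\,h(N,\delta),\qquad\log\Xi\le C\,h(N,\delta).\tag{6}$$

Suppose first that $J:=(N/\delta)^\gamma\le N$, so that $h(N,\delta)\asymp J$. Define $u\ge0$ by $2^{ud}=J$, and for $l\ge1$ put
$$t_l=2^{(2s+1)(l-u)}\quad(l\le u),\qquad t_l=1+d(l-u)\quad(l>u).$$
Then $N\sum_lt_l2^{-2ls}\le CNJ^{-2s/d}=C\delta J$. A multiset is determined by the multiplicities of its nonconstant indices. Summing over these multiplicities without restriction gives
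$$\log\Xi\le C\sum_{l\ge1}2^{ld}\log\frac1{1-e^{-t_l}}\le CJ\sum_{l\le u}2^{d(l-u)}(1+u-l)+CJ\sum_{l>u}(2/e)^{d(l-u)}\le CJ .$$

Suppose next that $(N/\delta)^\gamma>N$. Put instead $J=2^{ud}=\delta^{-d/(2s)}$. Then $J>N$ and $h(N,\delta)\asymp N\log(eJ/N)$. Take
$$t_l=0\quad(l\le u),\qquad t_l=\log(eJ/N)+d(l-u)\quad(l>u).$$
The first bound in (6) follows from $2^{-2us}=\delta$. There are at most $CJ$ indices of level at most $u$, and their multiplicities sum to at most $N$. Hence
$$\log\Xi\le\log\binom{N+\lceil CJ\rceil}{N}+C\sum_{l>u}2^{ld}e^{-t_l}\le CN\log(eJ/N).$$
This proves (6).

**Step 3: Truncation.** Let $t(\mathbf k)$ be the total cost over all units. By (5) and (6),
$$\sum_{\mathbf k}t(\mathbf k)\hat F(\mathbf k)^2\le\delta T,\qquad T=CH(\delta).$$
Let $\mathcal V$ be spanned by the orbit sums of the basis elements with $t(\mathbf k)\le T$. The omitted coefficients have squared sum at most $\delta$. The number of retained orbits is at most $e^T\prod_j\Xi_j\le e^{C'H(\delta)}$. ∎

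**Lemma 5 (One Dictionary for All Laws).** *For $\delta\le1/2$, there is a finite set $\mathcal N$ with $\log|\mathcal N|\le e^{CH(\delta)}$ such that $\min_{f\in\mathcal N}\|F-f\|_{L^2(Q)}^2\le C\delta$ for all $F\in\mathcal F$ and all $Q\in\mathcal Q_{\rm ind}$.*

*Proof.* Round every coordinate to a grid of mesh $1/\lceil nd/\sqrt\delta\rceil$. This changes $F$ by at most $\sqrt\delta$. A rounded unit takes at most $(n/\delta)^C$ values. By rounding probabilities as well, we obtain a list of laws that approximates any law on this grid within total variation $\delta/n$. The logarithm of the number of ways to choose one listed law per type is at most $(n/\delta)^{C}$.

For each resulting product law, take the space of Lemma 4 and a $\sqrt\delta$-net of its unit ball, of size at most $(3/\sqrt\delta)^{\dim\mathcal V}$. Extend its elements by zero off the support, clip them to $[-1,1]$, and compose them with the rounding. Let $\mathcal N$ be the union. The size bound follows from (2).

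If $Q\le LQ_0$ with $Q_0$ a product law, the rounded version of $Q_0$ is within total variation $\delta$ of a listed product law. The squared approximation error is at most $4\delta$ under the listed law. It is therefore at most $8\delta$ under the rounded $Q_0$, and at most $C\delta$ under $Q$. ∎

**Lemma 6 (AIPW Error).** *Suppose Assumptions 1–2 hold, $M\ge2$, and $\log(2|\mathcal N_i|)\le D$ for all $i\in\mathcal I_1$. Suppose $\mathcal N_i$ approximates each $\mu_{i,a}$ and $\rho_{i,a}$ with squared $L^2(Q)$ error at most $\eta$. Then*
$$\mathbb E|\hat\theta^{\rm aipw}-\theta|\le C\eta+C\underline p^{-2}\sqrt{D/M}.$$

*Proof.* Drop the indices of $\mu$ and $\rho$. Clipping does not increase the approximation errors. The losses $(\mathbf 1\{A_i=a\}/\bar p_a-f)^2$ and $\mathbf 1\{A_i=a\}(Y_i-f)^2/\bar p_a$ are bounded by $C\underline p^{-2}$. Their excess risks are $\mathbb E(f-\rho)^2$ and $\mathbb E[\rho(f-\mu)^2]$, and $1/L\le\rho\le L$. Hoeffding's maximal inequality gives
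$$\mathbb E\|\hat\rho-\rho\|^2+\mathbb E\|\hat\mu-\mu\|^2\le C\eta+C\underline p^{-2}\sqrt{D/M}.$$

Given the first half of the sample, each unit's term has bias $\mathbb E_Q[(\rho/\hat\rho-1)(\mu-\hat\mu)]$. This is at most $L\|\hat\rho-\rho\|\,\|\hat\mu-\mu\|$ in absolute value. The cluster averages in the second half are conditionally i.i.d. and bounded by $C/\underline p$, so their mean has standard deviation at most $C/(\underline p\sqrt M)$. Adding these bounds proves the lemma. ∎

*Proof of Theorem 2.* The models of unit $i$ are invariant for the partition in which $i$ is split off as its own type. Since $h$ increases in $N$, this at most doubles $H$. Apply Lemma 5 to that partition, with a small multiple of $\delta$, and multiply the dictionary by $L$.

Lemma 6 then gives $\mathbb E|\hat\theta^{\rm aipw}-\theta|\le\delta/3$ once $M\ge C\underline p^{-4}\delta^{-2}e^{CH(\delta)}$. By (2), this threshold is at most $e^{C'H(\delta)}$. Markov's inequality finishes the proof. ∎

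*Proof of Corollary 1.* Part 1 follows from Theorems 1–2 and (1). For part 2, put $N=n/m$. For $\delta\le\delta_0$, the same results give
$$c\min\{n,m(N/\delta)^\gamma\}\le\log M_{\rm ind}(\delta)\le Cm(N/\delta)^\gamma .$$
Substitute a small and a large constant multiple of $N(m/\log M)^{1/\gamma}$ for $\delta$. In the stated range of $M$, both are at most $\delta_0$. The first has $M_{\rm ind}(\delta)>M$ and the second has $M_{\rm ind}(\delta)\le M$. ∎

### A.3 Proof of Theorem 3

*Proof of the lower bound.* Take a largest type, of size $N\ge n/m$, and let all other units be independent and uniform. For a small constant $c_3$, put
$$k=\big\lfloor c_3\min\{N^{1/d},(N/\sqrt\delta)^{1/s}\}\big\rfloor,\qquad J=k^d .$$
For large $n$ we have $J\ge c\Lambda$. By the Varshamov–Gilbert bound, there is $\Omega\subset\{\pm1\}^J$ with $|\Omega|\ge e^{J/8}$ and pairwise Hamming distances at least $J/4$.

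Each cluster draws a profile $\omega$ uniformly from $\Omega$. Its $N$ units of this type are then i.i.d. with density $1+\frac12\sum_l\omega_l\phi_l$. This defines $Q$.

Let $\Psi$ be smooth and odd, with $|\Psi|\le1$ and $\Psi=1$ on $[\sigma^2/4,\infty)$. Summing over the units of this type, put
$$W_l=\frac JN\sum_i\phi_l(x_i),\qquad B_\omega=\frac2J\sum_l\omega_l\Psi(W_l)-1 .$$
The Hamming separation gives $B_\omega+B_{\omega'}\le1$ for $\omega\ne\omega'$, so the $U_\omega$ are disjoint. At any point, at most one $l$ contributes to a given derivative. For $1\le|\alpha|\le s$ and large $N$, it follows that
$$|\partial^\alpha B_\omega|\le Ck^{|\alpha|}/N\le(Ck^s/N)^{|\alpha|/s}.\tag{7}$$
For small $c_3$, the family is thus $R$-regular with $R=(c_1/\delta)^{1/(2s)}\ge1$.

Given the profile $\omega$, the variable $\omega_lW_l$ has mean $\sigma^2/2$ and variance at most $3\sigma^2J/(2N)$. Chebyshev's inequality gives
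$$\mathbb E[B_\omega\mid\omega]\ge1-\frac{96J}{\sigma^2N}\ge0.9$$
for small $c_3$. Changing one unit changes $B_\omega$ by at most $C/N$, so McDiarmid's inequality gives $P(B_\omega<0.8\mid\omega)\le e^{-cN}$.

Hence $Q(\max_\omega B_\omega\ge0.8)\ge0.03$ for large $n$. By disjointness, $Q(U_\omega)\le e^{-J/8}+e^{-cN}$ for every $\omega$, and this also bounds $\sum_\omega Q(U_\omega)^2$. Lemma 1 gives $\log M_{\rm all}(\delta)\ge cJ-\log n-C\ge c'\Lambda$ for $n\ge n_0$. ∎

The upper bound uses the pigeonhole exchange argument of Eisenbrand and Shmonin (2006), applied to local power sums.

**Lemma 7 (Compression).** *For $\epsilon\le1/4$, there is a map $\mathbf x\mapsto\mathbf x^*$ on $[0,1]^{Nd}$ such that $|F(\mathbf x)-F(\mathbf x^*)|\le\epsilon$ for every symmetric function $F$ of $N$ units with $\|F\|_{C^s}\le1$. The logarithm of the size of its range is at most $C\min\{N,(N/\epsilon)^{d/s}\}\log^C(N/\epsilon)$.*

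*Proof.* Round to the grid of mesh $1/\Gamma$, where $\Gamma=\lceil2Nd/\epsilon\rceil$. This changes $F$ by at most $\epsilon/2$. Call the grid points sites, and divide $[0,1]^d$ into $k^d$ equal cubes, with $k$ chosen below.

Choose $r=\lceil C\log\Gamma\rceil$ so that $2^r>(r\Gamma^s+1)^{s^d}$. Over the subsets of any $r$ sites, the vector of power sums $\sum x^\alpha$ with $|\alpha|<s$ takes at most $(r\Gamma^s+1)^{s^d}$ values. So two distinct subsets have the same power sums. Removing their intersection leaves disjoint nonempty sets $S$ and $S'$ with the same size and the same power sums.

A *move* transfers one unit from each site of $S$ to the sites of $S'$, one per site. If the $r$ sites lie in one cube, a move changes $F$ by at most $2(rd/k)^s$. To see this, expand $F$ in the moved units to degree $s-1$, around the point where all of them sit at the center of the cube. The Taylor polynomial is symmetric. By inclusion–exclusion over coinciding indices, it is a polynomial in the power sums of degree less than $s$. It thus agrees on $S$ and $S'$, and each remainder is at most $(rd/k)^s$.

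Suppose a cube contains $N'$ units on $t\ge2r$ occupied sites. Each of its $r$ least occupied sites among these holds at most $2N'/t$ units. Choose $S$ and $S'$ among them, and repeat the move until a site of $S$ is empty. This takes at most $2N'/t$ moves and strictly lowers $t$. Continue until every cube has fewer than $2r$ occupied sites. Summing over $t$ and over cubes, at most $2N\log N$ moves are made.

With $k=\lceil rd\,(8N\log(eN)/\epsilon)^{1/s}\rceil$, the moves change $F$ by at most $\epsilon/2$ in total. Let $\mathbf x^*$ list the final configuration in a fixed order. It has at most $\min(N,2rk^d)$ occupied sites, and each is specified by one of at most $(\Gamma+1)^d(N+1)$ pairs of a location and a multiplicity. This gives the bound on the range. ∎

*Proof of the upper bound.* Split off unit $i$. Apply Lemma 7 in turn to the at most $m+1$ blocks, with $\epsilon=c\sqrt\delta$. This is valid because the map does not depend on $F$.

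Let $\mathcal N_i$ contain all functions of the compressed configuration with values in $\epsilon\mathbb Z\cap[-L,L]$. It approximates $\mu_{i,a}$ and $\rho_{i,a}$ uniformly within $C\epsilon$, and $\log|\mathcal N_i|\le\exp(C\Lambda\log^C(n/\delta))$. Since $\underline p\ge(n+1)^{-Lm}$, Lemma 6 and Markov's inequality give the claim. ∎

### A.4 Proof of Theorem 4

Put $w=n^{-b}$.

*Lower bounds.* Suppose the derivative bounds in Lemmas 1–2 are $wR^{|\alpha|}$ instead of $R^{|\alpha|}$. Every term in the chain rule contains at least one such derivative, and $w\le1$. So the models built in Lemma 1 have all derivatives of orders $1$ to $s$ bounded by $w$. We apply this with $R=1$ to a largest type, of size $N\ge n/m$, decreasing $\delta_0$ if necessary.

For part 1 with $b<1/2$, use the scores of Case 2 of Lemma 3 with $k=\lfloor(Nw^2)^{\gamma/d}\rfloor$. Their derivatives are at most $\lambda k^s\le w$. By (4),
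$$\log M_{\rm ind}(\delta)\ge c(nw^2)^\gamma-C\log n .$$

For part 2, use the construction of Section A.3 with $k=\lfloor c_3\min\{N^{1/d},(Nw)^{1/s}\}\rfloor$. By the first inequality in (7), its derivatives are at most $w$. Hence
$$\log M_{\rm all}(\delta)\ge c\min\{n,(nw)^{d/s}\}-C\log n .$$

*Upper bounds.* For every neighbor, (5) gains a factor $w^2$. The first choice of costs in Lemma 4 gives $\sum_lt_l2^{-2ls}\le CJ^{-2s/d}$ and $\log\Xi\le CJ$ for any $J\ge1$. Use it with $J=\max\{1,(nw^2/\delta)^\gamma\}$ for each block of neighbors, and with $J=\delta^{-\gamma}$ for the unit itself. Step 3 of that lemma then gives $\log\dim\mathcal V\le C(1+(nw^2)^\gamma)$. All other factors in Lemmas 5–6 are polynomial in $n$. Therefore
$$M_{\rm ind}(\delta)\le n^C\exp\big(C(nw^2)^\gamma\big).$$

In Lemma 7, a move within a block of neighbors now changes the function by at most $2w(rd/k)^s$. We may thus take $k=\lceil rd\,(8wN\log(eN)/\epsilon)^{1/s}\rceil$ for these blocks. For $b<1$, the argument of Section A.3 gives
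$$\log M_{\rm all}(\delta)\le C\min\{n,(nw)^{d/s}\}\log^Cn .$$
Substituting $w=n^{-b}$ in the four bounds proves the theorem. ∎
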